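\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lv}{\underline{v}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf Exact Equilibria and Sharp Convergence Rates\\ in Fair Selection with Perceived Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selection rule that ignores group identity can still yield unequal outcomes when groups value success differently. Celis, Huang, Sohoni, and Vishnoi model this as an all-pay contest between two groups with private valuations and abilities. They show that a threshold policy is the limit of specially constructed approximate equilibria, with error $O(\sqrt{\log n/n})$ for $n$ agents. We analyze the exact equilibria. They exist for every $n$, and all of them converge to the threshold policy. For regular distributions we determine the rate, except at one critical selection fraction. The share of agents whose outcome differs from the limiting prediction is either $\Theta(n^{-1/2})$ or $(\sigma+o(1))\sqrt{2\log n/n}$, with $\sigma$ explicit, and a condition on the supports tells which. When abilities are identical, the equilibrium is unique for all group sizes and any number of positions. Near the threshold it follows two explicit Gaussian profiles, and the profile of the disadvantaged group can collapse to a step.
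\end{abstract}

\section{Introduction}

Admissions and hiring committees rank candidates by scores that are costly to raise. A candidate who expects less from being selected has less reason to pay that cost. Differences in expected returns can therefore become differences in representation, even if the committee treats all scores alike.

Celis, Huang, Sohoni, and Vishnoi \cite{CHSV} formalize this effect. In their contest, $n$ agents from two groups compete for $cn$ positions, and each agent privately knows a valuation $v$ and an ability $a$. Their main result \cite[Theorem 4.1]{CHSV} singles out a threshold policy. Agents with $v+a\ge t$ raise their scores to at least $t$, and the others exert no effort, where $t$ is the $(1-c)$-quantile of $v+a$. The proof constructs approximate equilibria that tend to this policy, by shifting the participation quantile by $\sqrt{\log n/n}$. For exact equilibria of large finite contests, that paper offers simulations and an informal argument. This leaves a basic question: \emph{what do exact equilibria look like, and how far are they from the threshold policy?}

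\smallskip\noindent
{\bf Our contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{All exact equilibria converge.} A pure equilibrium exists for each $n$. Every equilibrium, symmetric or not, obeys explicit bounds that force it toward the threshold policy (Theorem~\ref{thm:conv}).
\item \textbf{The sharp rate.} For regular instances, the logarithm can be removed if valuations extend down to zero, or if the lowest valuation plus the highest ability is below $t$. If the lowest valuation is positive and this sum exceeds $t$, the logarithm is necessary in every equilibrium, and we find the leading constant (Theorem~\ref{thm:rate}).
\item \textbf{Uniqueness and shape.} With identical abilities, the case used for the applications in \cite{CHSV}, uniqueness holds for every finite $n$. We compute both groups' policies at scale $n^{-1/2}$ around $t$, where they differ at leading order (Theorem~\ref{thm:unique}).
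\item \textbf{A finite-size disparity.} In the slow regime, the limiting formula can overstate the representation of the disadvantaged group by a term of larger order than sampling noise. We compute this term (Proposition~\ref{prop:rep}).
\end{enumerate}

\section{Related work}

\noindent{\em Large contests.}
Apart from \cite{CHSV}, the closest work is that of Olszewski and Siegel \cite{OS16}. They approximate all equilibria of large asymmetric contests by an assortative mechanism, allowing far more general prizes and payoffs than we do. Their types are one-dimensional. With identical abilities, qualitative convergence is essentially an instance of their theory, and our use of percentile ranks and concentration follows them. Bodoh-Creed and Hickman \cite{BH} prove an approximation result for college admissions with two groups. We know of no sharp rate for these contests. Fibich and Gavish \cite{FG} find a boundary layer in large asymmetric first-price auctions of a single item.

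\smallskip\noindent{\em Existence and uniqueness.}
Our existence proof adapts a known idea, namely comparison with favorable tie-breaking \cite{OS23}. Amann and Leininger \cite{AL} prove uniqueness for two asymmetric bidders, and Ding \cite{Ding} solves the two-bidder auction for arbitrary distributions. A uniqueness statement for a single-winner model appears in \cite{Luo}. Chawla and Hartline \cite{CH} rule out asymmetric equilibria among identically distributed bidders; Lemma~\ref{lem:sym} is a version of their result. To our knowledge, uniqueness for two different groups and many winners is new. Parreiras and Rubinchik \cite{PR} discovered that all-or-nothing strategies can arise with three or more heterogeneous contestants. Our step profile is an asymptotic counterpart of that phenomenon.

\section{Model and metrics}

We use the model of \cite{CHSV}. There are $k=cn$ positions and groups $G_1,G_2$ of sizes $\alpha_1n,\alpha_2n$, where $\alpha_1=1-\alpha$, $\alpha_2=\alpha$, and $c,\alpha\in(0,1)$. We consider those $n$ for which these counts are integers. Agent $i\in G_\ell$ has a private type $\theta_i=(v_i,a_i)\in\mathbb R_{\ge0}^2$. The valuation has density $p_\ell$, the ability has law $p_a$, and all draws are independent. The agent chooses an effort $e_i\ge0$ and obtains the score $s_i=a_i+e_i$. The $k$ highest scores are selected, with ties broken by any rule, possibly random, based on scores and identities. A strictly increasing merit function does not change the ranking, so we omit it. The payoff is $v_iX_i-e_i$, where $X_i$ indicates selection.

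A \emph{Nash equilibrium} (NE) is a profile of possibly randomized policies in which almost every type of each agent plays an exact best response. We identify policies that agree almost everywhere.

Let $w=v+a$, let $F_\ell$ be its distribution function in $G_\ell$, and put $F=\alpha_1F_1+\alpha_2F_2$. When $F(t)=1-c$ has a unique solution, define
\[
A^*(v,a)=(t-a)_+\one[w\ge t],\qquad \sigma^2=\sum_{\ell}\alpha_\ell F_\ell(t)(1-F_\ell(t)).
\]
Thus $A^*$ is the threshold policy of \cite{CHSV}. Throughout,
\[
\eta=\sqrt{\log n/n},\qquad \delta=n^{-2},
\]
and $\Phi,\phi$ are the standard normal distribution function and density.

\smallskip\noindent{\bf Metrics.}
A random variable without an agent index refers to a uniformly random agent. The \emph{outcome error} and \emph{effort error} of an NE are
\[
\mis=\Pr\big[X\ne\one[w\ge t]\big],\qquad \eff=\E|e-A^*(\theta)|.
\]
If $\cR_\ell$ is the fraction of $G_\ell$ that is selected, the \emph{representation ratio} is $r_\cR=\E\min\{\cR_1/\cR_2,\cR_2/\cR_1\}$.

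\begin{definition}[\bf Regular instance]
An instance is regular if the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Each $p_\ell$ is bounded, has finite mean, vanishes outside an interval $\Omega_\ell$, and is bounded away from zero on bounded subsets of $\Omega_\ell$.
\item The union $\Omega_1\cup\Omega_2$ is an interval, with endpoints $\lv<\bar v\le\infty$.
\item Either $p_a$ is a point mass at $\underline a=\bar a=0$, or it has a bounded density that vanishes outside an interval $(\underline a,\bar a)$, with $\bar a\le\infty$, and is bounded away from zero on its compact subsets.
\item $\sigma>0$.
\end{enumerate}
\end{definition}

\noindent Conditions (i)--(iii) make $t$ unique; see Section~\ref{sec:rent}. Uniform and truncated normal valuations satisfy (i), as do Pareto valuations with finite mean.

\section{Theoretical results: exact equilibria for finite $n$}

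All asymptotic statements concern a fixed instance and are uniform over equilibria and tie-breaking rules. The first theorem needs no regularity.

\begin{theorem}[\bf Existence and convergence]\label{thm:conv}
For every $n$ there is an NE in which members of a group share a policy, and every NE is pure. Suppose $\eta<\min\{c,1-c\}$. Given an NE, define its \emph{bar} $T=\min\{y\ge0:\Pr[s>y]\le c-\eta\}$. Then
\begin{equation}\label{eq:bar}
F(T)\le1-c+\eta,\qquad F\big(T/(1-2\delta)\big)\ge1-c-\eta.
\end{equation}
Outside an event of probability $2\eta$, a random agent satisfies one of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $w\ge T$, her winning probability is at least $1-\delta$, and $0\le e-(T-a)_+\le\delta v$;
\item $w\le T/(1-2\delta)$, her winning probability is at most $\delta$, and $e\le\delta v$.
\end{enumerate}
In particular, if $t$ is unique, then $T\to t$, $\mis\to0$, and $e-A^*(\theta)\to0$ in probability.
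\end{theorem}

\noindent Our main result determines the speed of convergence.

\begin{theorem}[\bf The sharp rate]\label{thm:rate}
Consider any NE of a regular instance.
\begin{enumerate}[label=(\Alph*)]
\item If $\lv=0$ or $\lv+\bar a<t$, then
\[
\mis=\Theta(n^{-1/2}),\qquad T=t+O(n^{-1/2}),\qquad \eff=O(n^{-1/2}).
\]
\item If $\lv>0$ and $\lv+\bar a>t$, then, with $\lambda_n=\sigma\sqrt{\log n/(2n)}$,
\[
\mis=(2+o(1))\lambda_n,\qquad T=t-(1+o(1))\frac{\lambda_n}{F'(t)},\qquad \eff=\Theta(\lambda_n).
\]
\end{enumerate}
\end{theorem}

\noindent Regime (A) contains the examples of \cite{CHSV} with valuations uniform on $[0,1]$ and $[0,\rho]$. It also contains every regular instance with $a=0$. In that case we can say more.

\begin{theorem}[\bf Uniqueness and shape]\label{thm:unique}
Let $p_a$ be a point mass at $0$.
\begin{enumerate}
\item Suppose each $p_\ell$ has finite mean, is positive on an interval $\Omega_\ell$, and vanishes elsewhere. For all group sizes and all $1\le k<n$, the NE is unique. All members of $G_\ell$ use the same policy $A_\ell^{(n)}$.
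\item Suppose the instance is regular and $p_1,p_2$ are continuous and positive at $t$. Label the groups so that $F_2(t)\ge F_1(t)$, and put
\[
d_\ell=\alpha_\ell p_\ell(t),\quad \Lambda=\frac{t(F_2(t)-F_1(t))}{\sigma},\quad
\omega_2=\frac{(\sigma-d_1\Lambda)_+}{d_1+d_2},\quad \omega_1=\frac{\sigma-d_2\omega_2}{d_1}.
\]
Then for every $u\ne0$, reading $\Phi(u/0)$ as $\one[u>0]$,
\[
A^{(n)}_\ell(t+u/\sqrt n)\longrightarrow t\,\Phi(u/\omega_\ell).
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Key ideas in the proofs.}
We never solve the finite game. For the rate, we use the envelope formula to reduce the errors to one quantity, the payoff of a type with $v+a=T$. For uniqueness, we encode an NE by a curve that records how the two groups interleave in the ranking. If two such curves separate and meet again, incentive constraints at the two meeting points contradict the envelope formula in between.

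\section{Analysis: finite-size effects on the two groups}\label{sec:analysis}

Let $\cR_\ell^*=1-F_\ell(t)$ and $r^*=\min\{\cR_1^*/\cR_2^*,\cR_2^*/\cR_1^*\}$ be the limiting values.

\begin{proposition}[\bf Representation]\label{prop:rep}
In regime (A), $r_\cR=r^*+O(n^{-1/2})$. In regime (B), if $\inf\Omega_2<\inf\Omega_1$ and $\cR_2^*<\cR_1^*$, then
\[
r_\cR=r^*-\left(\frac{c\,F_1'(t)}{\alpha\,(\cR_1^*)^2F'(t)}+o(1)\right)\lambda_n .
\]
\end{proposition}

\noindent The proof is in Section~\ref{sec:omitted}. In regime (B), some able agents with valuations near $\lv$ settle for a small chance of winning, although they could afford the bar. Under the hypotheses of the proposition they belong to $G_2$, while the positions they give up are shared by both groups. For example, take $p_1(v)=2/v^3$ on $[1,\infty)$, $p_2(v)=p_1(v/\rho)/\rho$ with $\rho<1$, and exponential abilities. The correction is then strictly negative whenever $t>1$.

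\smallskip\noindent{\bf Profiles for uniform densities.}
The simulations in \cite{CHSV} use $a=0$, valuations uniform on $[0,1]$ and $[0,0.8]$, $c=0.2$, and $\alpha=0.5$. Theorem~\ref{thm:unique} gives $\omega_1\approx0.53$ and $\omega_2\approx0.20$. So the policies cross: at equal valuations, $G_2$ works less just below $t$ and more just above it. If instead the valuations are uniform on $[2,3]$ and $[1.6,2.4]$ and $c=\alpha=1/2$, then $\sigma^2=14/81<50/81=\sigma d_1\Lambda$. Hence $\omega_2=0$, and the limiting profile of $G_2$ is a step.

\section{Proofs of Theorems \ref{thm:conv} and \ref{thm:rate}: convergence}

\subsection{Technical overview}

Sections~\ref{sec:br} and~\ref{sec:rank} prove existence and show that only a $2\eta$ fraction of agents face real uncertainty. Section~\ref{sec:rent} bounds the payoff of the marginal type by that uncertainty. The bound holds unless the marginal valuation is near or below a positive $\lv$, which settles regime (A). In regime (B), we show that agents with $w>T$ are essentially those whose winning probability exceeds $n^{-1/4}$. Since $\Phi(-\sqrt{\log n/2})=n^{-1/4+o(1)}$, this identifies $\lambda_n$.

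We use three standard estimates. Let $N$ be a sum of at most $n$ independent Bernoulli variables, with mean $\mu$ and variance $\varsigma^2$. Hoeffding's inequality bounds each of $\Pr[N\ge\mu+h]$ and $\Pr[N\le\mu-h]$ by $e^{-2h^2/n}$ for $h\ge0$. The Berry--Esseen and local limit theorems (see \cite{Pitman}) give, for all integers $m$ and an absolute constant $C$,
\begin{equation}\label{eq:clt}
\Big|\Pr[N\le m]-\Phi\Big(\frac{m-\mu}{\varsigma}\Big)\Big|\le\frac C\varsigma,\qquad
\Big|\varsigma\Pr[N=m]-\phi\Big(\frac{m-\mu}{\varsigma}\Big)\Big|\le\frac C\varsigma .
\end{equation}

\subsection{Best responses and existence}\label{sec:br}

For a nondecreasing right-continuous $Q:\mathbb R_{\ge0}\to[0,1]$, set
\[
U(v,a)=\max_{s\ge a}\{vQ(s)-s+a\}\ge0.
\]
The objective is upper semicontinuous, and its maximizers lie in $[a,a+v]$. Let $\beta(v,a)$ be the largest one, and let $x(v,a)=Q(\beta(v,a))$. Part (1) below is the usual envelope formula \cite{Myerson}.

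\begin{lemma}[\bf Best responses]\label{lem:br}
(1) The functions $x$ and $\beta$ are nondecreasing in $v$, and $U(v,a)=\int_0^vx(u,a)\,du$. For each $a$, the maximizer is unique for all but countably many $v$.

(2) Suppose $Q^m\to Q$ on a dense set. At a type with $v>0$ and a unique maximizer for $Q$, we have $\beta^m\to\beta$ and $x^m\to x$.
\end{lemma}

\begin{proof}
(1) The function $U(\cdot,a)$ is convex and vanishes at $0$. For each maximizer $s$, the number $Q(s)$ is a subgradient. This gives the integral formula and the monotonicity of $x$, and hence that of $\beta=a+\int_0^v(x(v,a)-x(u,a))\,du$. Where $U(\cdot,a)$ is differentiable, $Q(s)$ is determined, and so is $s=a+vQ(s)-U$.

(2) Testing points of the dense set just above $\beta$ gives $\liminf U^m\ge U$. If $\beta^m\to s$ along a subsequence, then $\limsup Q^m(\beta^m)\le Q(s)$ along it. Thus $U\le vQ(s)-s+a$, so $s=\beta$ and $U^m\to U$. Finally, $vx^m=U^m+\beta^m-a\to vx$.
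\end{proof}

Given a profile, let $Q_i(s)$ be the probability that at most $k-1$ rivals of $i$ score strictly above $s$. Define $U_i,\beta_i,x_i$ from $Q_i$. The true winning probability $P_i$ satisfies
\[
P_i(s)\le Q_i(s)\le P_i(s')\qquad(s<s').
\]
So the supremum of the true payoff is $U_i$. By Lemma~\ref{lem:br}, a profile is an NE if and only if
\begin{equation}\label{eq:NE}
s_i=\beta_i(\theta_i)\quad\text{and}\quad P_i(s_i)=Q_i(s_i)\qquad\text{almost surely, for every }i.
\end{equation}
In particular, every NE is pure. Also, almost surely each rejected agent has at least $k$ rivals strictly above her. So all winners score strictly above all losers.

\begin{lemma}[\bf Existence]\label{lem:exist}
There is an NE in which members of a group share a policy.
\end{lemma}

\begin{proof}
Consider pairs $H=(H_1,H_2)$ of laws on $\mathbb R_{\ge0}$, with $H_\ell$ stochastically dominated by $F_\ell$. They form a convex, weakly compact set. Draw the rivals' scores from $H$, and add independent $N(0,\eps^2)$ noise to all $n$ scores. The resulting winning probability $Q_\ell^\eps(s)$ is continuous and nondecreasing in $s$, and continuous in $H$. Map $H$ to the pair of laws of the best responses $\beta_\ell^\eps(\theta)$. This map preserves the set because $\beta\le w$, and it is continuous by Lemma~\ref{lem:br}. The Schauder--Tychonoff theorem gives a fixed point $H^\eps$. At this point $\sum_i\E x_i^\eps(\theta_i)=k$.

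Take $\eps\to0$ along a sequence with $H^\eps\to H$, and define $Q_\ell$ from $H$ without noise. Then $Q_\ell^\eps\to Q_\ell$ outside the atoms of $H_1,H_2$. By Lemma~\ref{lem:br}, $\beta_\ell(\theta)$ has law $H_\ell$, and the profile $s_i=\beta_i(\theta_i)$ satisfies $\sum_i\E Q_i(s_i)=k$. Also $\sum_i\E P_i(s_i)=k$, since exactly $k$ agents win. As $P_i\le Q_i$, condition \eqref{eq:NE} follows.
\end{proof}

\subsection{Ranks and the proof of Theorem \ref{thm:conv}}\label{sec:rank}

Fix an NE. Put $M(s)=\frac1n\sum_j\Pr[s_j>s]$ and $S(y)=\inf\{s\ge0:M(s)\le y\}$. The function $S$ is nonincreasing and lower semicontinuous, and $T=S(c-\eta)$. Independently for each agent, draw a \emph{rank} $r_i$ uniformly from $[M(s_i),M(s_i-)]$. By the probability integral transform, the rank $r$ of a random agent is uniform on $[0,1]$. Define
\[
q_i(y)=\Pr[r_i<y],\qquad W_i(y)=\Pr\big[\#\{j\ne i:r_j<y\}\le k-1\big].
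\]
Then $\sum_iq_i(y)=ny$, so each $q_i$ is continuous. For each $s$, the events $\{s_i>s\}$ and $\{r_i<M(s)\}$ agree almost surely. The winners are almost surely the $k$ agents of smallest rank. Hence
\begin{equation}\label{eq:rank}
Q_i=W_i\circ M,\qquad\text{and almost surely}\quad s_i=S(r_i),\quad x_i(\theta_i)=W_i(r_i).
\end{equation}
For the last identity, both sides equal $\E[X_i\mid\theta_i,r_i]$. Conditioning on the agents other than $i$ and $j$ gives
\begin{equation}\label{eq:swap}
W_i(y)-W_j(y)=(q_i(y)-q_j(y))\Pr\big[\#\{m\ne i,j:r_m<y\}=k-1\big].
\end{equation}
The count defining $W_i(y)$ has mean in $[ny-1,ny]$. Hoeffding's inequality, followed by integration over $y$, yields
\begin{equation}\label{eq:hoef}
|W_i(y)-\one[y<c]|\le e^{-2n(y-c)^2},\qquad
\E\min\{x,1-x\}\le\E|x-\one[r<c]|\le\sqrt{\frac{\pi}{2n}} .
\end{equation}
Call an agent \emph{safe} if $r<c-\eta$, \emph{out} if $r>c+\eta$, and \emph{undecided} otherwise. A random agent is undecided with probability $2\eta$. Write $\tau=\tau(a)=(T-a)_+$.

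\begin{proof}[Proof of Theorem \ref{thm:conv}]
Existence and purity were shown above. By \eqref{eq:rank} and \eqref{eq:hoef}, $Q_i(T)\ge1-\delta$. Since every type can score $\max\{a,T\}$,
\begin{equation}\label{eq:secure}
U_i(v,a)\ge(1-\delta)v-\tau,\qquad e=vx-U\le\min\{vx,\ \tau+\delta v\}.
\end{equation}
A safe agent has $x\ge1-\delta$ and $w\ge s=S(r)\ge T$, so (a) holds. An agent who is out has $x\le\delta$. Hence $e\le\delta v$ and $U\le\delta v$, and \eqref{eq:secure} gives $0<(1-2\delta)v\le\tau=T-a$. So (b) holds. These two classes have probabilities $c-\eta$ and $1-c-\eta$, which proves \eqref{eq:bar}. The final assertion follows because $F$ is continuous.
\end{proof}

\subsection{Bounding the payoff of the marginal type}\label{sec:rent}

For the rest of this section the instance is regular and $n$ is large. Any solution of $F(t)=1-c$ lies in $(\lv+\underline a,\bar v+\bar a)$. So we can fix $a_0$ in the support of $p_a$ and $\eps_0>0$ with
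\[
\lv+3\eps_0\le t-a_0,\qquad B:=t-a_0+3\eps_0\le\bar v .
\]
The interval $I_0=[a_0-\eps_0,a_0+\eps_0]$ has positive $p_a$-probability. Conditioning on $a\in I_0$ shows that the density of $F$ is bounded below on $[t-\eps_0,t+\eps_0]$. The density is also bounded above. Thus $t$ is unique, and \eqref{eq:bar} gives $T=t+O(\eta)$. In particular, $\tau(a)\le B-\eps_0$ for $a\ge a_0-\eps_0$, and $\tau(a)\ge\lv+\eps_0$ on $I_0$.

\begin{lemma}[\bf Winning probabilities]\label{lem:normal}
Uniformly in $i,j$ and $y\in[0,1]$, with $z=\sqrt n(c-y)/\sigma$,
\[
W_i(y)=\Phi(z)+O(\eta),\qquad \sqrt n\,(W_i(y)-W_j(y))=(q_i(y)-q_j(y))\frac{\phi(z)}\sigma+o(1).
\]
Hence $\gamma:=\max_{i,j}\sup_s|Q_i(s)-Q_j(s)|=O(n^{-1/2})$, and $|U_i(v,a)-U_j(v,a)|\le v\gamma$.
\end{lemma}

\begin{proof}
For $|y-c|>\eta$, use \eqref{eq:hoef} and $\sigma\le1/2$. Otherwise, by (a) and (b), the events $\{r<y\}$ and $\{w\ge t\}$ differ with probability $O(\eta)$. So $\frac1n\sum_j|q_j(y)-\Pr[w_j\ge t]|=O(\eta)$. The counts in $W_i$ and in \eqref{eq:swap} therefore have mean $ny+O(1)$ and variance $n(\sigma^2+O(\eta))$. Apply \eqref{eq:clt}, noting that $z\phi(z)$ and $z\phi'(z)$ are bounded.
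\end{proof}

Define the \emph{rent} $R_i(a)=U_i(\tau(a),a)$. By the envelope formula and \eqref{eq:secure},
\begin{equation}\label{eq:area}
\int_0^n\big|x_i(v,a)-\one[v>\tau]\big|\,dv=2R_i(a)+n-\tau-U_i(n,a)\le2R_i(a)+\frac1n .
\end{equation}
Valuations above $n$ have probability $O(1/n)$, and $\{v>\tau\}=\{w>T\}$ almost surely. So the rent controls the outcome error relative to $T$.

\begin{lemma}[\bf Rent bound]\label{lem:rent}
Fix $\kappa>0$, and let
\[
\mathcal A_i=\{a:\tau(a)\ge(1+\kappa)\lv\}\ \cup\ \{a:\tau(a)\ge\lv,\ x_i(\tau(a),a)>1/2\}.
\]
Then $\E[R_i(a);\,a\in\mathcal A_i]=O(n^{-1/2})$, uniformly in $i$.
\end{lemma}

\begin{proof}
We may decrease $\kappa$ so that all abilities in $I_0$ belong to $\mathcal A_i$.

\emph{Step 1: total uncertainty.} Let $Y_i(a)=\int_{\lv}^B\min\{x_i,1-x_i\}\,dv$. We claim that $\E Y_i(a)=O(n^{-1/2})$. Fix $a$ and suppress it. Since $x_i$ is monotone,
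\[
\int_{u}^{u'}\min\{x_i,1-x_i\}\,dv=\min_{u\le m\le u'}\{2U_i(m)-U_i(u)-U_i(u')+u'-m\}.
\]
For $u'\le B$, replacing $i$ by another agent changes this by at most $4B\gamma$. On the interval $\Omega_\ell\cap[\lv,B]$, replace $i$ by a random member of $G_\ell$. The density $p_\ell$ is bounded below there, so the expected integral is $O(\E\min\{x,1-x\}+\gamma)$. The two intervals cover $(\lv,B)$, and \eqref{eq:hoef} proves the claim.

\emph{Step 2: high valuations pay for the bar.} Types in $[B-\eps_0,B]\times I_0$ have $w\ge t+\eps_0$, so they are not out. Their probability is a positive constant, which exceeds $2\eta$. Hence some agent $j$ has such a type $(v',a')$ whose best response is at least $T$. Its optimality gives $B(1-Q_j(s))\ge T-s$ for $s\in[a',T]$. For $s<a'$, monotonicity then gives $1-Q_j(s)\ge\eps_0/B$. So, with $L=B(t+\eps_0)/\eps_0$, we have $L(1-Q_j(s))\ge T-s$ for all $s\ge0$. It follows that $U_j(L,a)\le L-\tau(a)$ for all $a$. By Lemma~\ref{lem:normal}, every $i$ satisfies
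\begin{equation}\label{eq:twoside}
\int_0^\tau x_i\,dv=R_i(a)\le\int_\tau^L(1-x_i)\,dv+L\gamma .
\end{equation}

\emph{Step 3: abilities $a\in\mathcal A_i$ with $a\ge a_0-\eps_0$.} Here $\lv\le\tau\le B-\eps_0$. If $x_i(\tau,a)>1/2$, the right side of \eqref{eq:twoside} and monotonicity give
\[
R_i(a)\le\frac L{\eps_0}\int_\tau^B(1-x_i)\,dv+L\gamma\le\frac L{\eps_0}Y_i(a)+L\gamma.
\]
Otherwise $\tau\ge(1+\kappa)\lv$, and the left side gives
\[
R_i(a)\le(1+1/\kappa)\int_{\lv}^\tau x_i\,dv\le(1+1/\kappa)Y_i(a).
\]
By Step 1, these abilities contribute $O(n^{-1/2})$.

\emph{Step 4: lower abilities.} For $a<T$,
\[
\frac{R_i(a)}{T-a}=\max_{0\le s\le T}\Big\{Q_i(s)-\frac{(s-a)_+}{T-a}\Big\},
\]
which is nondecreasing in $a$. Thus $R_i(a)\le(T/\eps_0)R_i(a'')$ whenever $a<a_0-\eps_0$ and $a''\in I_0$. Average over $a''\in I_0$ and apply Step 3.
\end{proof}

\subsection{Completing the proof in regime (A)}

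In regime (A), for small $\kappa$ the set $\mathcal A_i$ contains the support of $p_a$. Lemma~\ref{lem:rent} and \eqref{eq:area} give $\E|x-\one[w>T]|=O(n^{-1/2})$. Since $\E x=c=1-F(t)$, we obtain $F(T)-F(t)=O(n^{-1/2})$. Therefore $T=t+O(n^{-1/2})$ and $\mis=\E|x-\one[w\ge t]|=O(n^{-1/2})$.

For $v>\tau$, the envelope formula gives $e=vx-U\ge\tau x-R$. Together with \eqref{eq:secure}, this yields
\[
\big|e-\tau\one[w>T]\big|\le T\,|x-\one[w>T]|+R+\delta v
\]
almost surely. Taking expectations and replacing $T$ by $t$ proves $\eff=O(n^{-1/2})$.

Finally, $N=\#\{i:w_i\ge t\}$ has mean $k$ and variance $n\sigma^2$, while exactly $k$ agents win. So $\mis\ge\E|N-k|/n=\Omega(n^{-1/2})$ by \eqref{eq:clt}. \qed

\subsection{Completing the proof in regime (B)}

Put $b=T-\lv$. Since $t-\lv\in(\underline a,\bar a)$, there is a constant $h_0>0$ such that $p_a$ is bounded below on $[b,b+h_0]$, uniformly for large $n$. Each $F_\ell$ is continuously differentiable, because its density is a convolution of bounded densities.

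\begin{lemma}[\bf A ceiling on winning probabilities]\label{lem:ceil}
There is a constant $C$ such that $\lv\,Q_i(b+h)\le h+C\eta/h$ for all $i$ and all $h\in[\sqrt\eta,\lv]$.
\end{lemma}

\begin{proof}
Let $u=\lv Q_i(b+h)-h-\lv\gamma$. Since $\gamma=O(\eta)$, it suffices to show that $u=O(\eta/h)$ when $u>0$. Put $h'=\min\{h,h_0\}$. Consider any agent $j$ with $v\in(\lv,\lv+u)$ and $a\in[b+h'/2,b+h']$. Her payoff from the score $b+h$ exceeds that from any score $s\ge T$ by at least
\[
\lv-h-v(1-Q_j(b+h))\ \ge\ u-(v-\lv)>0 .
\]
So she is not safe. She is not out either, because $w\ge T+h'/2>T/(1-2\delta)$. These types have probability $\Omega(h\min\{u,1\})$, which is therefore at most $2\eta$. As $\eta/h\to0$, the claim follows.
\end{proof}

\begin{lemma}[\bf The critical winning probability]\label{lem:crit}
Fix $\eps\in(0,1/2)$, and put $\chi_\pm=n^{-1/4\pm\eps/4}$. Then
\[
\Pr[w\le T,\ x\ge\chi_+]=o(\eta),\qquad \Pr[w>T,\ x\le\chi_-]=o(\eta).
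\]
\end{lemma}

\begin{proof}
\emph{First bound.} Suppose a type of agent $i$ has $w\le T$ and $x>1/2$. Then $\lv\le v\le\tau$, so $a\in\mathcal A_i$. For a given $a$, such valuations have Lebesgue measure at most $2R_i(a)$. By Lemma~\ref{lem:rent}, these types have probability $O(n^{-1/2})=o(\eta)$.

Now suppose $w\le T$ and $\chi_+\le x\le1/2$. Write $s=b+h$, where $h\le\lv$ because $s\le w$. Lemma~\ref{lem:ceil} at $h_1=\lv\chi_+/2$ gives $Q_i(b+h_1)<\chi_+$, since $\eta=o(\chi_+^2)$. Hence $h>h_1$, and the same lemma gives $\lv x-h\le\zeta:=C\eta/h_1$. Put $d=b-a$. The condition $w\le T$ says that $v-\lv\le d$. Therefore
\[
0\le U=vx-h-d\le\zeta+(v-\lv)x-d\le\zeta-d/2 .
\]
So $0\le v-\lv\le b-a\le2\zeta$. This event has probability $O(\zeta^2)=O(\eta^2/\chi_+^2)=o(\eta)$.

\emph{Second bound.} Write $\chi=\chi_-$. Fix $i\in G_\ell$ and $a$, and let $Z=\{v\in\Omega_\ell:v>\tau,\ x_i(v,a)\le\chi\}$. Suppose $Z$ is nonempty. Then $x_i\le\chi$ on $[0,\tau]$, so $R_i(a)\le T\chi$. For $v\in Z$, \eqref{eq:secure} gives $(1-\delta)v-\tau\le R_i(a)+\chi(v-\tau)$. Hence
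\[
0<v-\tau\le2R_i(a)+2\delta T=O(\chi).
\]
This bounds the measure of $Z$. It also shows that $\tau\ge\lv_\ell-O(\chi)$, where $\lv_\ell=\inf\Omega_\ell>0$.

The abilities with $\lv_\ell-O(\chi)\le\tau\le\lv_\ell+n^{-1/4}$ have probability $O(n^{-1/4})$. They contribute $O(n^{-1/4}\chi)=o(\eta)$. For larger $\tau$, we have $(\lv_\ell,\tau]\subseteq\Omega_\ell$, and monotonicity gives
\[
R_i(a)\le Tn^{1/4}\int_{\lv_\ell}^\tau x_i\one[x_i\le\chi]\,dv .
\]
After averaging over $a$ and $i$, these abilities contribute $O(n^{1/4}\E[x;\,x\le\chi]+\delta)$. An agent with $x\le\chi$ is undecided or out, so $\E[x;\,x\le\chi]\le2\eta\chi+\delta$. This contribution is also $o(\eta)$.
\end{proof}

\begin{lemma}[\bf Who gives up a position]\label{lem:who}
We have $\E[x;\,w\le T]=o(\eta)$. For each fixed $\kappa>0$,
\[
\E[1-x;\ w>T,\ v\ge\lv+\kappa]=O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The first expectation is at most $\Pr[w\le T,x\ge\chi_+]+2\eta\chi_++\delta=o(\eta)$.

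For the second, abilities $a\le b-\kappa/4$ contribute $O(n^{-1/2})$ by Lemma~\ref{lem:rent} and \eqref{eq:area}. By \eqref{eq:hoef}, it remains to show that $x>1/2$ when $a>b-\kappa/4$ and $v\ge\lv+\kappa$. Suppose $x\le1/2$. Then $s<T$, so $s=b+h$ with $-\kappa/4<h<\lv$. Lemma~\ref{lem:ceil} at $\max\{h,\sqrt\eta\}$ gives $\lv x-h\le\kappa/4+O(\sqrt\eta)$. Comparing $s$ with the score $T$ gives $v(1-x-\delta)\le\lv-h$. Therefore
\[
\kappa(1-x-\delta)\le\lv x-h+\delta\lv\le\kappa/4+o(1),
\]
which contradicts $x\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(B)]
Fix $\eps\in(0,1/2)$. By Lemma~\ref{lem:normal},
\[
W_i\big(c+(1\pm\eps)\lambda_n\big)=n^{-(1\pm\eps)^2/4+o(1)}+O(\eta).
\]
So $r\le c+(1-\eps)\lambda_n$ implies $x\ge\chi_+$, and $r\ge c+(1+\eps)\lambda_n$ implies $x\le\chi_-$. Since $r$ is uniform, Lemma~\ref{lem:crit} gives $|\Pr[w>T]-c-\lambda_n|\le\eps\lambda_n+o(\eta)$. As $\eps$ is arbitrary and $\lambda_n=\sigma\eta/\sqrt2$,
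\[
F(t)-F(T)=(1+o(1))\lambda_n .
\]
This proves the formula for $T$. Next, $\E x=\Pr[w\ge t]$ implies
\[
\tfrac12\mis=\E[x;\,w<t]=\E[x;\,w\le T]+F(t)-F(T)-\E[1-x;\,T<w<t].
\]
We have $\Pr[v<\lv+\kappa,\ T<w<t]\le C\kappa\eta$, with $C$ independent of $\kappa$. By Lemma~\ref{lem:who}, letting $\kappa\to0$ after $n\to\infty$, both expectations on the right are $o(\eta)$. This proves the formula for $\mis$.

Theorem~\ref{thm:conv} and the bound $e\le T+\delta v$ give $\eff=O(\eta)$. Conversely, types in $[B-\eps_0,B]\times I_0$ have constant probability and satisfy $A^*-e\ge t-T-\delta B$ by \eqref{eq:secure}. So $\eff=\Omega(\lambda_n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:unique}: uniqueness and shape}

Here $a=0$, so efforts equal scores and $F_\ell$ is the distribution function of valuations. We retain the notation of Sections~\ref{sec:br} and~\ref{sec:rank}. Regularity is not used until Section~\ref{sec:shape}.

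\subsection{Structure of an equilibrium}

\begin{lemma}[\bf Symmetry and bounded scores]\label{lem:sym}
In every NE, members of a group share a policy, and $S(0)<\infty$.
\end{lemma}

\begin{proof}
Let $i,j\in G_\ell$ and $D=U_i-U_j$. Suppose $D(v)>0$, and put $s=\beta_i(v)$. Then $D(v)\le v(Q_i(s)-Q_j(s))$. By \eqref{eq:rank}, \eqref{eq:swap}, and the monotonicity of $\beta_i$,
\[
\Pr[s_j>s]<\Pr[s_i>s]\le1-F_\ell(v),\qquad D(v)\le v(1-F_\ell(v)).
\]
The first chain forces $\beta_j(v)\le s$, so $x_j(v)\le Q_j(s)<x_i(v)$. Thus $D$ increases wherever it is positive, and it stays at least $D(v)$ beyond $v$. This contradicts the second bound, which tends to zero because the mean is finite. Hence $U_i=U_j$, and $\beta_i=\beta_j$ almost everywhere.

Now index by groups, and let $\hat\beta=\max\{\beta_1,\beta_2\}$. A union bound gives $Q_\ell(\hat\beta(v))\ge1-n(1-F(v))$. Optimality for valuation $2v$ then gives $\hat\beta(2v)\le\hat\beta(v)+2nv(1-F(v))$. Since $\sum_{m\ge0}2^m(1-F(2^m))<\infty$, scores are bounded.
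\end{proof}

From now on subscripts denote groups. Define
\[
\Psi_\ell(v)=v-U_\ell(v)=\int_0^v(1-x_\ell)=\min_{s\ge0}\{s+v(1-Q_\ell(s))\}\le S(0).
\]
So $\Psi_\ell(\infty)$ is finite, and $v(1-x_\ell(v))\to0$ as $v\to\infty$. Let $V_\ell(y)=F_\ell^{-1}(1-q_\ell(y))$, where the inverse takes values in the closure of $\Omega_\ell$ in $[0,\infty]$. This function is continuous and nonincreasing. Let $K_\ell$ be the support of the rank distribution of $G_\ell$, so that $K_1\cup K_2=[0,1]$. Finally, set
\[
h_\ell(y)=\Psi_\ell(V_\ell(y))-V_\ell(y)(1-W_\ell(y)),
\]
where the product is read as $0$ if $V_\ell(y)=\infty$. This is the most that valuation $V_\ell(y)$ would pay to hold rank $y$.

Call $y$ \emph{$\ell$-typical} if $0<q_\ell(y)<1$, $\beta_\ell(V_\ell(y))=S(y)$, and $x_\ell(V_\ell(y))=W_\ell(y)$.

\begin{lemma}[\bf Willingness to pay for a rank]\label{lem:h}
The rank of a member of $G_\ell$ is almost surely $\ell$-typical. Moreover, $h_\ell\le S$ on $[0,1]$, with equality on $K_\ell$.
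\end{lemma}

\begin{proof}
For $i\in G_\ell$, the variable $V_\ell(r_i)$ has density $p_\ell$. So $\beta_\ell(V_\ell(r_i))$ and $S(r_i)$ have the same law. Both are nonincreasing functions of $r_i$, so they agree almost surely. The first claim now follows from \eqref{eq:rank}.

Since $M(S(y))\le y$, we have $Q_\ell(S(y))\ge W_\ell(y)$. Thus $\Psi_\ell(v)\le S(y)+v(1-W_\ell(y))$ for all finite $v$. This gives $h_\ell(y)\le S(y)$ if $V_\ell(y)<\infty$. If $V_\ell(y)=\infty$, there are typical $y'>y$ with $V_\ell(y')$ arbitrarily large. Then $W_\ell(y)\ge x_\ell(V_\ell(y'))\to1$, so $W_\ell(y)=1$ and the inequality again follows.

Equality holds at typical points. Any $y\in K_\ell$ is a limit of typical points $y_m$, and $h_\ell(y_m)\to h_\ell(y)$. This follows from continuity if $V_\ell(y)<\infty$, and from $v(1-x_\ell(v))\to0$ otherwise. Lower semicontinuity of $S$ gives $S(y)\le h_\ell(y)$.
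\end{proof}

\subsection{Proof of uniqueness}

Take two NE, and mark the second by tildes. In both, $\alpha_1q_1(y)+\alpha_2q_2(y)=y$. Also, $W_\ell(y)$ is a fixed polynomial in $(q_1(y),q_2(y))$. When $0<q_\ell<1$, this polynomial is strictly decreasing in the other coordinate, since on $(0,1)^2$ each rival is pivotal with positive probability.

Suppose $q_1\ne\tilde q_1$. The two functions agree at $0$ and $1$. Exchanging the equilibria if necessary, take a maximal interval $(y_0,y_1)$ on which $q_1>\tilde q_1$. On it $q_2<\tilde q_2$, and at its endpoints $q_\ell=\tilde q_\ell$. Monotonicity of the four functions gives
\[
y_0\in K_1\cap\tilde K_2,\qquad y_1\in K_2\cap\tilde K_1 .
\]
By Lemma~\ref{lem:h}, the function $\Delta=(h_1-h_2)-(\tilde h_1-\tilde h_2)$ satisfies $\Delta(y_0)\ge0\ge\Delta(y_1)$. At both endpoints the terms $V_\ell(1-W_\ell)$ cancel between the two equilibria. With $J_\ell=(V_\ell(y_1),V_\ell(y_0))$, it follows that
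\begin{equation}\label{eq:loop}
0\le\Delta(y_0)-\Delta(y_1)=\int_{J_1}(\tilde x_1-x_1)\,dv+\int_{J_2}(x_2-\tilde x_2)\,dv .
\end{equation}
Almost every $v\in J_1$ can be written as $V_1(y)=\tilde V_1(\tilde y)$, with $y,\tilde y\in(y_0,y_1)$ typical in their respective equilibria. Then $\tilde q_1(\tilde y)=q_1(y)>\tilde q_1(y)$, so $\tilde y>y$. Hence $\tilde q_2(\tilde y)>q_2(y)$, and
\[
\tilde x_1(v)=\tilde W_1(\tilde y)<W_1(y)=x_1(v).
\]
In the same way, $x_2<\tilde x_2$ almost everywhere on $J_2$. Since $J_1$ is nonempty, this contradicts \eqref{eq:loop}.

Therefore $q_\ell=\tilde q_\ell$, and $x_\ell=\tilde x_\ell$ almost everywhere on $\Omega_\ell$. So $\Psi_\ell-\tilde\Psi_\ell$ is constant on $\Omega_\ell$, and Lemma~\ref{lem:h} shows that $S-\tilde S$ is constant on each $K_\ell$. These two nonempty closed sets cover $[0,1]$, so they intersect. As $S(1)=\tilde S(1)=0$, we get $S=\tilde S$. Evaluating at typical points gives $\beta_\ell=\tilde\beta_\ell$ almost everywhere on $\Omega_\ell$. \qed

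\subsection{Proof of the Gaussian profiles}\label{sec:shape}

\emph{Step 1: rescaling.} Put $y(z)=c-\sigma z/\sqrt n$ and
\[
\xi_\ell^n(z)=\sqrt n\,\big(V_\ell(y(z))-t\big),\qquad \Gamma_\ell^n(u)=\sqrt n\,U_\ell(t+u/\sqrt n).
\]
The instance is in regime (A). By that result and \eqref{eq:hoef}, the events $\{r<y(z)\}$ and $\{v\ge t\}$ differ with probability $O(n^{-1/2})$ for fixed $z$. So the nondecreasing functions $\xi_\ell^n$ are locally bounded, uniformly in $n$. The functions $\Gamma_\ell^n$ are convex with slopes in $[0,1]$. Lemma~\ref{lem:rent} and $T=t+O(n^{-1/2})$ give $\Gamma_\ell^n(0)=O(1)$.

Every subsequence thus has a further subsequence along which $\xi_\ell^n\to\xi_\ell$ pointwise and $\Gamma_\ell^n\to\Gamma_\ell$ locally uniformly. From $\sum_\ell\alpha_\ell q_\ell(y)=y$ we get
\begin{equation}\label{eq:clear}
d_1\xi_1(z)+d_2\xi_2(z)=\sigma z .
\end{equation}
Both $\xi_\ell$ are nondecreasing, so they are continuous, and their convergence is also locally uniform. By \eqref{eq:secure}, $\Gamma_\ell(u)\ge(u-C)_+$ for a constant $C$. So the convex conjugate $\Gamma_\ell^*(p)=\sup_u\{pu-\Gamma_\ell(u)\}$ is finite and continuous on $[0,1]$.

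\emph{Step 2: the limiting incentive constraints.} Suppose $0<q_\ell(y)<1$. Comparison with typical points on either side shows that $W_\ell(y)$ is a subgradient of $U_\ell$ at $V_\ell(y)$. By Lemma~\ref{lem:normal}, in the limit,
\begin{equation}\label{eq:sub}
\Phi(z)\in\partial\Gamma_\ell(\xi_\ell(z)),\qquad\text{and hence}\qquad (\Gamma_\ell^*)'(\Phi(z))=\xi_\ell(z).
\end{equation}
At $y(z)$ we have $\sqrt n\,h_\ell=\sqrt n\,tW_\ell+\xi_\ell^nW_\ell-\Gamma_\ell^n(\xi_\ell^n)$. Lemma~\ref{lem:normal} therefore gives, locally uniformly,
\[
\sqrt n\,(h_1-h_2)(y(z))\longrightarrow g(z):=\Lambda\phi(z)+\Gamma_1^*(\Phi(z))-\Gamma_2^*(\Phi(z)).
\]
By \eqref{eq:sub}, $g'=(\xi_1-\xi_2-\Lambda z)\phi$. By Lemma~\ref{lem:h}, an interval on which $h_1>h_2$ misses $K_2$. So $\xi_2$ is locally constant where $g>0$. Similarly, $\xi_1$ is locally constant where $g<0$.

\emph{Step 3: boundary values.} Let $\psi=\phi\circ\Phi^{-1}$, extended continuously by $\psi(0)=\psi(1)=0$. For each $\ell$, Lemma~\ref{lem:normal} gives $\sqrt n|Q_1-Q_2|\le\psi(Q_\ell)/\sigma+o(1)$ uniformly. Also,
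\[
|U_1(v)-U_2(v)|\le v\max_\ell|Q_1-Q_2|(\beta_\ell(v)).
\]
Where $\Gamma_\ell$ is differentiable, convexity gives $x_\ell(t+u/\sqrt n)\to\Gamma_\ell'(u)$. So, for almost every $u$,
\[
|\Gamma_1(u)-\Gamma_2(u)|\le\frac t\sigma\max_\ell\psi(\Gamma_\ell'(u)).
\]
By \eqref{eq:sub}, the slopes tend to $0$ at $-\infty$ and to $1$ at $+\infty$. Hence $\Gamma_1-\Gamma_2\to0$ at both ends. Thus $\Gamma_1^*$ and $\Gamma_2^*$ agree at $0$ and $1$, and $g(\pm\infty)=0$.

\emph{Step 4: identifying the limit.} Let $g_0=(\Lambda-\omega_1+\omega_2)\phi$. The definition of $\omega_\ell$ gives $g_0\ge0$, with $g_0=0$ if $\omega_2>0$. By \eqref{eq:clear},
\[
D(z):=\xi_1(z)-\omega_1z=-\frac{d_2}{d_1}(\xi_2(z)-\omega_2z).
\]
View $G=g-g_0$ as a function of $p=\Phi(z)\in[0,1]$. It vanishes at both endpoints, and $dG/dp=(1+d_1/d_2)D$.

Where $G>0$, we have $g>0$, so $\xi_2$ is locally constant and $G$ is convex. Where $G<0$, there are two cases. If $\omega_2>0$, then $g<0$ and $\xi_1$ is locally constant. If $\omega_2=0$, then $D=-(d_2/d_1)\xi_2$. In both cases $D$ is nonincreasing, so $G$ is concave. On a maximal interval where $G\ne0$, the function vanishes at the endpoints, so neither sign is possible. Hence $G=0$ and $\xi_\ell(z)=\omega_\ell z$.

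Now \eqref{eq:sub} gives $\Gamma_\ell'(u)=\Phi(u/\omega_\ell)$ for $u\ne0$, independently of the subsequence. Since $A_\ell^{(n)}(v)=vx_\ell(v)-U_\ell(v)$ and $U_\ell(t+u/\sqrt n)\to0$, the theorem follows. \qed

\section{Omitted details from Section \ref{sec:analysis}}\label{sec:omitted}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
We always have $\alpha_1\cR_1+\alpha_2\cR_2=c$, so $\max\{\cR_1,\cR_2\}\ge c$. The ratio inside $r_\cR$ is therefore a Lipschitz function $\varrho$ of $\cR_1$. In regime (A), $\E|\cR_1-\cR_1^*|\le\mis/\alpha_1+O(n^{-1/2})$, which proves the first claim.

In regime (B), apply Lemma~\ref{lem:who} with $\kappa=\inf\Omega_1-\lv>0$. It gives $\frac1n\sum_{i\in G_1}\E|X_i-\one[w_i>T]|=o(\eta)$. The indicators $\one[w_i>T]$ are independent, so $\E|\cR_1-(1-F_1(T))|=o(\eta)$. Thus $r_\cR=\varrho(1-F_1(T))+o(\lambda_n)$. By Theorem~\ref{thm:rate},
\[
1-F_1(T)=\cR_1^*+\frac{F_1'(t)}{F'(t)}\lambda_n+o(\lambda_n).
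\]
Near $\cR_1^*$ we have $\varrho(z)=c/(\alpha z)-(1-\alpha)/\alpha$. A first-order expansion completes the proof.
\end{proof}

\section{Conclusion, limitations, and future work}

The threshold policy of \cite{CHSV} approximates every exact equilibrium of the two-group contest. Its accuracy depends on whether agents at a positive lower endpoint of the valuation range are able enough to compete. With identical abilities, the finite contest has exactly one equilibrium, and the two groups cross the threshold along different profiles.

Three limitations remain. At the critical value $t=\lv+\bar a$ with $\lv>0$, our arguments give only $\mis=\Omega(n^{-1/2})$ and $\mis=O(\sqrt{\log n/n})$. The two rates differ by a slowly growing factor, so the constants in regime (B) may become visible only for very large $n$. Finally, we do not prove finite-$n$ uniqueness when abilities vary, because valuations alone then no longer order the members of a group.

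\end{document}
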